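# The Hierarchical Penalty for Multiple Graphical Models: Global Minimizers Can Need Nearly p³ Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Related Gaussian graphical models are often estimated jointly, in the expectation that this improves on estimating them separately. We determine, up to an arbitrarily small power of the dimension $p$, the worst-case sample size at which the global minimizer of the hierarchically penalized likelihood of Guo, Levina, Michailidis and Zhu recovers the graphs. The number of categories is fixed, the eigenvalues are bounded above and below, and the nonzero precision entries are bounded away from zero. Order $p^2\log p$ observations per category suffice to recover the union of the graphs. Under a weighted irrepresentability condition, order $p^3\log p$ suffice to recover each graph. Neither exponent can be lowered. For every $\varepsilon>0$ we construct identical models for which no tuning parameter recovers the graph when $\log p\ll n\le p^{2-\varepsilon}$. Adding one link to one category extends the failure of exact recovery to $n\le p^{3-\varepsilon}$. On the same models, separate graphical lassos succeed with $O(\log p)$ observations. These lower bounds cover all coordinatewise minimizers, though not arbitrary local minimizers. We also characterize the graphs for which the irrepresentability condition is automatic, and show that the original sparsistency theorem fails without such a condition.

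KEY WORDS: Graphical models, group bridge, hierarchical penalty, lower bounds, sparsistency.

## 1 Introduction

A Gaussian graphical model records the conditional independences among $p$ variables in the zeros of their precision matrix. The problem of finding these zeros was posed by Dempster (1972). A standard solution is the $\ell_1$-penalized likelihood, or graphical lasso (Yuan and Lin, 2007; Friedman et al., 2008). Rothman et al. (2008) obtained its Frobenius norm rate, and Lam and Fan (2009) treated nonconvex penalties. Ravikumar et al. (2011) showed that the graphical lasso recovers a graph of bounded degree from $O(\log p)$ observations. They assumed an irrepresentability condition, together with bounds on the row sums of the covariance matrix and of an inverse Hessian. Meinshausen (2008) and Heinävaara et al. (2016) gave models on which it fails, while Loh and Wainwright (2017) removed the irrepresentability condition for penalties that are flat away from the origin.

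For data from several categories, Guo et al. (2009) proposed to link the precision matrices through a hierarchical penalty. They bounded the Frobenius error of some local minimizer when $(p+q)\log p=o(n)$, where $q$ is the size of the union of the graphs. They also stated a sparsistency theorem under an additional assumption on the operator norm error. Many joint estimators have followed; see, for example, Danaher et al. (2014) and Bhowal et al. (2026). The latter paper also uses a multiplicative decomposition, and its guarantees again involve irrepresentability and the row sums of an inverse Hessian.

The hierarchical penalty is a group bridge penalty, and such penalties are better understood in regression (Huang et al., 2009; Zhou and Zhu, 2010). There, the theory of Zhang and Zhang (2012) shows that global minimizers of concave penalized least squares can behave well even when $p$ is much larger than $n$. One might therefore expect the result of Guo et al. (2009) to extend to the global minimizer, and to sample sizes of order $\log p$.

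We show that, for graph recovery, this expectation fails by a wide margin. Under the eigenvalue and signal conditions of that paper, with a fixed number of categories, the global minimizer can need nearly $p^2$ observations even when the categories are identical. It can need nearly $p^3$ when they differ in one link. Both statements allow the tuning parameter to be chosen after seeing the data and the truth. We prove matching upper bounds, the second under an irrepresentability condition that our examples satisfy. The examples are easy for other methods: separate graphical lassos need $O(\log p)$ observations, and even thresholding the inverse sample covariance matrix needs only $O(p)$. To our knowledge, neither the exponents nor this separation were known.

The results are asymptotic, and the constants in the examples are large. The lower bounds on graph recovery concern coordinatewise minimizers, which include global ones. They do not determine the graph returned by the local linear approximation algorithm of Guo et al. (2009).

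Section 2 defines the estimators, and Section 3 states the results. The examples are constructed in Section 4. All proofs are in the Appendix.

## 2 Methodology

There are $K$ categories, with $K$ fixed. Category $k$ supplies $n$ independent observations from $N(0,\Sigma_0^{(k)})$, with precision matrix $\Omega_0^{(k)}$. The means are known, and $S^{(k)}$ is the sample second moment matrix. Let $T_k$ be the set of off-diagonal positions where $\Omega_0^{(k)}$ is nonzero, and let $T=T_1\cup\dots\cup T_K$. We identify these sets with graphs.

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\langle\cdot,\cdot\rangle$ for its inner product. The largest absolute entry is $|\cdot|_\infty$, and the sum of the absolute entries is $|\cdot|_1$.

Put $l_k(\Omega)=\operatorname{trace}(S^{(k)}\Omega)-\log\det\Omega$. The separate estimation method minimizes, for each $k$,

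$$l_k(\Omega^{(k)})+\lambda_k\sum_{i\ne j}|\omega^{(k)}_{ij}| \tag{1}$$

over positive definite matrices.

### 2.1 The Joint Estimation Method

Write $\omega_{ij}=(\omega_{ij}^{(1)},\dots,\omega_{ij}^{(K)})$. For $\lambda>0$ and a fixed exponent $a\in[1/2,1)$, consider

$$Q_\lambda(\Omega)=\sum_{k=1}^K l_k(\Omega^{(k)})+\lambda\sum_{i\ne j}|\omega_{ij}|_1^{\,a}. \tag{2}$$

The hierarchical penalty is the case $a=1/2$; see criterion (6) of Guo et al. (2009). The other exponents need no extra work. We use throughout

$$\kappa=\frac1{1-a},\qquad \mu=\lambda^{1/(2-a)},\qquad \zeta=\sqrt{\frac{\log p}{n}}.$$

Thus $\lambda=\mu^{1+1/\kappa}$ and $\lambda\mu^a=\mu^2$. For the hierarchical penalty, $\kappa=2$ and $\mu=\lambda^{2/3}$.

An estimate *recovers the union graph* if $\widehat\omega_{ij}\neq0$ exactly for the off-diagonal positions in $T$. It *recovers all graphs* if its $k$-th matrix has graph $T_k$ for every $k$.

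### 2.2 Minimizers and Stationary Points

A *coordinatewise minimizer* is a point at which $Q_\lambda$ cannot be lowered by changing one entry of one matrix, together with its mirror image. Every global minimizer has this property.

Given $\widehat\Omega$, put $\widehat\Sigma^{(k)}=(\widehat\Omega^{(k)})^{-1}$ and $G^{(k)}=S^{(k)}-\widehat\Sigma^{(k)}$. We call $\widehat\Omega$ *stationary* if every $G^{(k)}$ has zero diagonal and, whenever $i\neq j$ and $\widehat\omega_{ij}\ne0$,

$$G^{(k)}_{ij}=-\lambda\widehat\psi_{ij}z^{(k)}_{ij},\qquad \widehat\psi_{ij}=a|\widehat\omega_{ij}|_1^{\,a-1}. \tag{3}$$

Here $z^{(k)}_{ij}\in[-1,1]$, and $z^{(k)}_{ij}=\operatorname{sgn}\widehat\omega^{(k)}_{ij}$ if $\widehat\omega^{(k)}_{ij}\neq0$. Taking one-sided derivatives shows that local minimizers and coordinatewise minimizers are stationary.

Condition (3) says nothing about the common zeros, where the penalty has infinite slope. Coordinatewise minimizers satisfy a bound there too. The next lemma is a likelihood version of a threshold bound used by Zhang and Zhang (2012).

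**Lemma 1** *Let $\widehat\Omega$ be a coordinatewise minimizer. If $S^{(k)}_{jj}\le s$ for all $j,k$ and $\mu\le1/(4s)$, then $|G^{(k)}|_\infty\le(4s^2+1)\mu$ for all $k$.*

## 3 Asymptotic Properties

For a graph $F$, let $\mathcal V_F$ be the space of symmetric matrices supported on $F$ and the diagonal, and let $P_F$ be the orthogonal projection onto it. Given a covariance matrix $\Sigma$, the restricted Hessian is the operator

$$H_F(U)=P_F(\Sigma U\Sigma),\qquad U\in\mathcal V_F .$$

Write $H_k$ for this operator when $F=T_k$ and $\Sigma=\Sigma_0^{(k)}$. For $(i,j)\in T$ put $\psi_{ij}=a|\omega_{0,ij}|_1^{a-1}$. Let $\Psi^{(k)}$ have entries $\psi_{ij}\operatorname{sgn}\omega^{(k)}_{0,ij}$ on $T_k$ and zeros elsewhere. We use the following conditions, with constants that do not depend on $p$.

(A) The eigenvalues of every $\Omega_0^{(k)}$ lie in $(\tau_1,\tau_2)$, where $0<\tau_1<\tau_2<\infty$.

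(B) $|\omega^{(k)}_{0,ij}|\ge\tau_3>0$ for all $k$ and $(i,j)\in T_k$.

(C) For some $\alpha\in(0,1]$, all $k$ and all $(i,j)\in T\setminus T_k$,

$$\Big|\big[\Sigma_0^{(k)}H_k^{-1}(\Psi^{(k)})\Sigma_0^{(k)}\big]_{ij}\Big|\le(1-\alpha)\psi_{ij}.$$

Conditions (A) and (B) are those of Guo et al. (2009). They imply that $T$ has degree at most $K\tau_2^2/\tau_3^2$. Condition (C) is a weighted irrepresentability condition. It concerns only links that are present in some categories and absent in others.

**Theorem 1** *(Upper bounds) Suppose (A) and (B) hold. There are constants $\Lambda_1,\Lambda_2>0$ such that, with probability tending to 1 as $p\to\infty$, the following hold for all $\lambda$ with $\mu\le\Lambda_2p^{-\kappa/2}$.*

*(i) If $\mu\ge\Lambda_1\zeta$, then (2) has a unique global minimizer. It recovers the union graph, and its $k$-th matrix retains every link of $T_k$.*

*(ii) If (C) holds and $\lambda\ge\Lambda_1\zeta$, then this minimizer recovers all graphs. Here the constants may depend on $\alpha$.*

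A suitable $\lambda$ exists in (i) once $n\ge Cp^{\kappa}\log p$, and in (ii) once $n\ge Cp^{\kappa+1}\log p$. Our main result shows that both exponents are exact.

**Theorem 2** *(Lower bounds) Fix $K\ge2$ and $\varepsilon\in(0,1)$. For all large $p$ there are two collections of precision matrices, Examples 1 and 2, that satisfy (A) with $\tau_1=1-\varepsilon$ and $\tau_2=1+\varepsilon$, satisfy (B), and satisfy (C) with $\alpha=1$. In Example 1 all $K$ matrices are equal. Example 2 is obtained by adding one link to the first category. Each of the following holds with probability tending to 1 as $p\to\infty$.*

*(i) In both examples, the separate method (1) recovers all graphs for any nonrandom $\lambda_k\in[\Lambda_0\zeta,\lambda_0]$. Here $\Lambda_0,\lambda_0>0$ are constants, so $n\ge C\log p$ suffices.*

*(ii) In both examples, if $\log p=o(n)$ and $n\le p^{\kappa-\varepsilon}$, there is no $\lambda>0$ for which a coordinatewise minimizer of (2) recovers the union graph.*

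*(iii) In Example 2, if $\log p=o(n)$ and $n\le p^{\kappa+1-\varepsilon}$, there is no $\lambda>0$ for which a coordinatewise minimizer of (2) recovers all graphs.*

For the hierarchical penalty, the exponents arise as follows. The penalty perturbs the likelihood equation of each link by about $\lambda$. In the examples, the inverse Hessian concentrates these perturbations into a local error of nearly $\lambda\sqrt p$. By Lemma 1, a false link enters once this error exceeds about $\lambda^{2/3}$. Hence $\lambda$ can be at most about $p^{-3/2}$. On the other hand, removing noise from a common zero takes $\lambda\gtrsim n^{-3/4}$, and removing it from a zero that is not shared takes $\lambda\gtrsim n^{-1/2}$. These requirements give $p^2$ and $p^3$.

Following Lam and Fan (2009), Guo et al. (2009) distinguished a "worst-case" scenario, in which the operator and Frobenius norm errors have the same order, from a "best-case" scenario, in which they differ by $\sqrt p$. The next result bears on this question. It applies to all stationary points without links outside $T$, including local minimizers.

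**Theorem 3** *(Operator norm) Consider either example of Theorem 2, with $p\to\infty$ and $\log p=o(n)$, and fix $\Lambda>0$. There is $c>0$ such that, with probability tending to 1, for all $\lambda\in[\Lambda\zeta,1]$ every stationary point with no link outside $T$ satisfies*

$$\max_k\|\widehat\Omega^{(k)}-\Omega_0^{(k)}\|\ge c\min\{\lambda p^{1/2-\varepsilon},\sqrt\lambda\}.$$

In the examples $q\asymp p$, so the tuning prescribed by Guo et al. (2009) is $\lambda\asymp\zeta$. When $n\ge p^2\log p$, the bound is then of order $p^{-\varepsilon}\sqrt{(p+q)(\log p)/n}$. Their worst-case scenario therefore occurs, up to the factor $p^{\varepsilon}$.

Finally, we determine for which graphs (C) is a restriction.

**Theorem 4** *(The role of condition (C)) Fix $p$ and graphs $T_1,\dots,T_K$.*

*(i) Suppose that, for each $k$, every link of $T\setminus T_k$ joins two different connected components of $T_k$. Then (C) holds with $\alpha=1$ for all precision matrices with these graphs.*

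*(ii) Otherwise, there are precision matrices with these graphs and a radius $r>0$ with the following property. Consider the event that, for some $\lambda>0$, a stationary point within distance $r$ of the truth recovers all graphs. Its probability has limit superior at most $1/2$ as $n\to\infty$. The probability tends to 0 if $\lambda$ is restricted to $\lambda\ge\lambda_n$, where $\sqrt n\lambda_n\to\infty$.*

The obstruction in (ii) is the one found for the lasso by Zhao and Yu (2006) and Meinshausen (2008). It shows that Theorem 2 of Guo et al. (2009) needs a further assumption. Take $a=1/2$, pad a model from (ii) with isolated variables, and let $p\to\infty$, $n=p^4$ and $\lambda=\Lambda\zeta$ for any fixed $\Lambda>0$. By Theorem 1(i), with probability tending to 1 the global minimizer consists of one block of fixed size and the diagonal entries $1/S^{(k)}_{jj}$. The comparison leading to (10) below, applied to that block, gives operator norm error $O_P(\lambda)$. The hypotheses of their theorem thus hold, yet the probability of sparsistency tends to 0. Their proof concludes that the penalty dominates the likelihood gradient, whereas the hypotheses bound the ratio only by a constant.

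## 4 Examples

We build a model whose inverse Hessian amplifies one family of directions. The gradient of the $\ell_1$ penalty will be orthogonal to this family, and the gradient of the penalty in (2) will not. The amplification rests on a classical fact about Schur multipliers (see Bennett, 1977): keeping only the positive entries of a $b\times b$ Hadamard matrix raises its norm by a factor of order $\sqrt b$.

The constants are chosen in the following order. Put $\rho=\varepsilon/3$, $\theta=\rho^2/2$ and $\varepsilon'=\varepsilon/\{4(\kappa+1)\}$. Let $b\ge2$ be a power of 2 with $\theta\ge b^{-\varepsilon'}$. Then take $\beta\le\rho/(18b)$ positive and sufficiently small. Finally, take $\sigma\le\min(\rho,1/8)$ positive and sufficiently small.

### The Base Network

Let $M$ be a $b\times b$ matrix with entries $\pm1$ and orthogonal columns. Take a complete $b$-ary tree with leaves at level 0 and root at level $h$. Give each node $w$ two blocks of variables, $\mathcal X_w$ and $\mathcal Y_w$, each indexed by $(i,s)\in\{1,\dots,b\}\times\{-1,1\}$. Add two blocks of size one, $\{x_*\}$ and $\{y_*\}$. We speak of $x$-variables and $y$-variables accordingly.

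Let $u_w$ and $u'_w$ be the unit vectors equal to $(2b)^{-1/2}$ on $\mathcal X_w$ and $\mathcal Y_w$, respectively. If $w$ is the $m$-th child of $v$, define unit vectors

$$f_w(i,s)=\frac{sM_{im}}{\sqrt{2b}}\ \text{ on }\mathcal X_v,\qquad f'_w(i,s)=\frac{s\,\mathrm I(i=m)}{\sqrt2}\ \text{ on }\mathcal Y_v .$$

For the root, let $f_w$ and $f'_w$ be the coordinate vectors of $x_*$ and $y_*$. Together, all these vectors are orthonormal. Hence

$$E=\sum_w(u_wf_w^{\mathsf T}+f_wu_w^{\mathsf T})-\sum_w(u'_wf_w'^{\mathsf T}+f'_wu_w'^{\mathsf T})$$

satisfies $E^3=E$. The base covariance matrix and its inverse are

$$\Sigma_{\rm b}=I+\rho E,\qquad \Sigma_{\rm b}^{-1}=I+B,\qquad B=\frac{\rho^2E^2-\rho E}{1-\rho^2}.$$

The matrix $E$ vanishes within blocks, and $E^2$ vanishes between blocks. On a leaf block, all entries of $E^2$ equal $1/(2b)$. On the other blocks of size $2b$, one adds $1/2$ on the diagonal and $-1/2$ between $(i,1)$ and $(i,-1)$. On the two singleton blocks, $E^2$ equals 1.

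Thus $B$ has a positive diagonal. In its graph $F$, each block is complete, $\mathcal X_w$ is completely joined to the support of $f_w$, and $\mathcal Y_w$ is completely joined to the support of $f'_w$. Removing blocks from the leaves upward is a perfect elimination ordering, so $F$ is chordal. It has no links between $x$-variables and $y$-variables.

Next, join $(i,s)\in\mathcal X_w$ to $(j,s')\in\mathcal Y_w$ whenever $ss'M_{ij}=1$. This gives $2b^2$ *cross links* at each node. Let $A_t$ be the adjacency matrix of the cross links at level $t$, and let $A=\sum_tA_t$.

### The Full Network

Replace each base variable by four copies. Let $\Pi$ be the $4\times4$ matrix with all entries $1/4$, let $g=(1,3,-2,-2)^{\mathsf T}$, and define

$$\Omega_*=I+B\otimes\Pi+\beta A\otimes gg^{\mathsf T}. \tag{4}$$

The vector $g$ is chosen so that

$$\sum_m g_m=0,\qquad \sum_m\operatorname{sgn}g_m=0,\qquad \nu:=\sum_m|g_m|^{a-1}\operatorname{sgn}g_m>0. \tag{5}$$

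The last inequality follows from the strict convexity of $t\mapsto t^{a-1}$.

Since $\Pi g=0$, the last two terms of (4) act on orthogonal subspaces. As $\|A\|=b$ and $g^{\mathsf T}g=18$, the eigenvalues of $\Omega_*$ lie in $[1-\rho,(1-\rho)^{-1}]$. Its support consists of full $4\times4$ blocks, corresponding to the base diagonal, the links of $F$ and the cross links. Its nonzero entries belong to a finite set that does not depend on $h$.

### Example 1: Identical Categories

Take the largest $h$ for which $\Omega_*$ has at most $p/2$ rows, so that $b^h\asymp p$. For every $k$, set

$$\Omega_0^{(k)}=\Omega_*\oplus\begin{pmatrix}1&\sigma\\ \sigma&1\end{pmatrix}\oplus I .$$

We call the link in the middle block the *weak link*.

### Example 2: One Individual Link

Start from Example 1. In the first category only, join two of the isolated variables by an entry $\sigma$.

Both examples satisfy (A) and (B) as required in Theorem 2. They satisfy (C) by Theorem 4(i).

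### Properties

In the next two lemmas, $\Omega$ is any one of the precision matrices above. Its inverse is $\Sigma$, and $\mathcal V$, $P$ and $H$ refer to its graph. Matrices defined on the variables of $\Omega_*$ are extended by zeros.

**Lemma 2** *There are nonnegative numbers $d_t$ such that $D=\sum_td_tA_t\otimes\Pi$ satisfies*

$$\|D\|_F\le C,\qquad |H(D)|_1\le C,\qquad |D|_1\ge cp^{1/2-\varepsilon'},\qquad \langle D,\Psi^{(1)}\rangle=c_0|D|_1 .$$

*The positive constants $C,c,c_0$ do not depend on $p$ or $\sigma$.*

Let $R_x$ act as the reflection $I-2\Pi$ on the four copies of each $x$-variable, and as the identity elsewhere. Define $R_y$ in the same way. Let $\mathcal V^0$ consist of the matrices in $\mathcal V$ that commute with both. Let $Z$ be the sign matrix of the off-diagonal part of $\Omega$.

**Lemma 3** *Conjugation by $R_x$ or $R_y$ preserves $\mathcal V$ and fixes $\Omega$ and $Z$. If $\beta$ and $\sigma$ are small enough, then*

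*(i) $|H^{-1}(U)|_\infty\le C|U|_\infty$ for all $U\in\mathcal V^0$;*

*(ii) $|[\Sigma H^{-1}(Z)\Sigma]_{ij}|\le1/2$ whenever $\omega_{ij}=0$.*

By Lemma 2, the row sums of $H^{-1}$ grow polynomially in $p$, so the theorem of Ravikumar et al. (2011) does not give Theorem 2(i). We use their primal-dual witness method, but bound the fluctuations of the witness by concentration and its mean by symmetry.

## Appendix

Positive constants $c,C$ may change from line to line and never depend on $n$, $p$ or $\lambda$. We omit the category index when no confusion can arise. We first collect some standard facts.

If $F$ has degree at most $d$, then $\|U\|\le(d+1)|U|_\infty$ for $U\in\mathcal V_F$. Under (A), $H_F$ is self-adjoint with eigenvalues in $[\tau_2^{-2},\tau_1^{-2}]$.

Put $W=S-\Sigma_0$ and $N(\Delta)=\Sigma_0\Delta\Sigma_0\Delta(\Omega_0+\Delta)^{-1}$. The resolvent identity gives

$$S-(\Omega_0+\Delta)^{-1}=W+\Sigma_0\Delta\Sigma_0-N(\Delta). \tag{6}$$

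For $\|\Delta\|,\|\Delta'\|\le\delta\le\tau_1/2$, we have

$$\|N(\Delta)\|\le C\|\Delta\|^2,\qquad \|N(\Delta)-N(\Delta')\|_F\le C\delta\|\Delta-\Delta'\|_F. \tag{7}$$

If $\zeta\le1$, Bernstein's inequality for Gaussian quadratic forms gives, for each fixed symmetric $U$,

$$\Pr\{|\langle U,W\rangle|>C\|U\|_F\,\zeta\}\le2p^{-3}. \tag{8}$$

Finally, an $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2L^2)}$ (Boucheron et al., 2013, Theorem 5.6).

### Proof of Lemma 1

Stationarity gives $\widehat\Sigma_{jj}=S_{jj}\le s$. Add $t=\pm\mu$ to the entries $(i,j)$ and $(j,i)$ of $\widehat\Omega^{(k)}$, and call this perturbation $U$. The matrix $\widehat\Sigma^{1/2}U\widehat\Sigma^{1/2}$ has rank two and eigenvalues of modulus at most $2s\mu\le1/2$. Positive definiteness is therefore preserved.

Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$, the change in $l_k$ is at most $2tG_{ij}+8s^2\mu^2$. By subadditivity, the penalty increases by at most $2\lambda\mu^a=2\mu^2$. The total change must be nonnegative for both signs of $t$, which gives the bound. □

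### Proof of Lemma 2

Since $\Pi g=0$, we have $\Sigma(A_t\otimes\Pi)\Sigma=(\Sigma_{\rm b}A_t\Sigma_{\rm b})\otimes\Pi$. This matrix has entries only between $x$-variables and $y$-variables. So $P$ retains only its entries on cross links.

Let $\Gamma$ be the $2b\times2b$ zero-one matrix of the cross links at a node $w$. These links contribute to the $\mathcal X_v\times\mathcal Y_v$ block of $\Sigma_{\rm b}A_t\Sigma_{\rm b}$ in three cases.

* If $v=w$, the contribution is $\Gamma$.
* If $w$ is the $m$-th child of $v$, it is $-\rho^2(u_w^{\mathsf T}\Gamma u'_w)f_wf_w'^{\mathsf T}$, where $u_w^{\mathsf T}\Gamma u'_w=b$. On the cross link from $(i,s)$ to $(j,s')$, this equals $-\theta\sqrt b\,\mathrm I(j=m)$.
* If $v$ is a child of $w$, it is $-\rho^2(f_v^{\mathsf T}\Gamma f'_v)u_vu_v'^{\mathsf T}$, where $f_v^{\mathsf T}\Gamma f'_v=\sqrt b$. Every entry equals $-\theta/\sqrt b$.

Summing over the nodes at level $t$ gives

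$$H(A_t\otimes\Pi)=\big(A_t-\theta b^{1/2}A_{t+1}-\theta b^{-1/2}A_{t-1}\big)\otimes\Pi,$$

with $A_{-1}=A_{h+1}=0$. Now $\|A_t\|_F=2b\cdot b^{(h-t)/2}$. The orthonormal matrices $e_t=A_t\otimes\Pi/\|A_t\|_F$ thus satisfy

$$H(e_t)=e_t-\theta(e_{t-1}+e_{t+1}),\qquad e_{-1}=e_{h+1}=0 .$$

Take $D=H^{-1}(e_h)$. Then $\|D\|_F\le C$ and $|H(D)|_1=8b$. Since $2\theta<1$, the Neumann series shows that $D$ is a nonnegative combination of the $e_t$, in which $e_0$ has coefficient at least $\theta^h$. Therefore

$$|D|_1\ge\theta^h|e_0|_1\ge\theta^hb^{h/2}\ge b^{h(1/2-\varepsilon')}\ge cp^{1/2-\varepsilon'} .$$

On the $4\times4$ block of each cross link, $\Psi^{(1)}$ equals $a(K\beta)^{a-1}\tilde g\tilde g^{\mathsf T}$, where $\tilde g_m=|g_m|^{a-1}\operatorname{sgn}g_m$. The average entry of this block is $c_0=a(K\beta)^{a-1}\nu^2/16$, which is positive by (5). As $D$ is nonnegative and constant on each such block, $\langle D,\Psi^{(1)}\rangle=c_0|D|_1$. □

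### Proof of Lemma 3

The support of $\Omega_*$ consists of full $4\times4$ blocks, so the reflections preserve $\mathcal V$. On the variables of $\Omega_*$,

$$Z=4\operatorname{sgn}(B)\otimes\Pi-I+A\otimes(\operatorname{sgn}g)(\operatorname{sgn}g)^{\mathsf T}.$$

The matrix $B$ has no $x$–$y$ entries, and $I-2\Pi$ fixes both $g$ and $\operatorname{sgn}g$ by (5). Hence $\Omega$ and $Z$ are fixed.

A matrix $U\in\mathcal V^0$ preserves the $(-1)$-eigenspaces of $R_x$ and $R_y$. It can therefore be written as

$$U=U'\otimes\Pi+U'',\qquad U'\in\mathcal V_F,\quad U''\in\mathcal V,\quad U''(I\otimes\Pi)=0,$$

with $|U'|_\infty+|U''|_\infty\le C|U|_\infty$. The operator $H$ preserves each of these two types of matrices, because $P$ keeps or deletes whole $4\times4$ blocks.

On the first type, $H$ acts as the restricted Hessian $H_F$ of $\Sigma_{\rm b}$. Since $F$ is chordal, every positive definite $\Theta\in\mathcal V_F$ satisfies

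$$\Theta=\sum_{J}\pm\big[\{(\Theta^{-1})_{JJ}\}^{-1}\big]^0 .$$

Here $J$ runs over the maximal cliques, with a plus sign, and over the separators counted with multiplicity, with a minus sign. The notation $[\cdot]^0$ means padding by zeros (Lauritzen, 1996, Section 5.3). Differentiate this identity at $\Theta=I+B$ in the direction $H_F^{-1}(U')$. We obtain

$$H_F^{-1}(U')=\sum_J\pm\big[(\Sigma_{{\rm b},JJ})^{-1}U'_{JJ}(\Sigma_{{\rm b},JJ})^{-1}\big]^0 .$$

The degree of $F$ is bounded, so the sets $J$ have bounded size and each variable lies in boundedly many of them. Thus $|H_F^{-1}(U')|_\infty\le C|U'|_\infty$.

On the second type, $\Sigma$ may be replaced by $(\Omega-B\otimes\Pi)^{-1}$. The absolute row sums of $\Omega-B\otimes\Pi-I$ are at most $24b\beta+\sigma$. A Neumann series gives

$$|\Sigma U''\Sigma-U''|_\infty\le C(\beta+\sigma)|U''|_\infty, \tag{9}$$

where $C$ depends only on $b$. For small $\beta$ and $\sigma$, it follows that $|H^{-1}(U'')|_\infty\le2|U''|_\infty$. This proves (i).

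For (ii), write $Z=Z'\otimes\Pi+Z''$, where $Z'=4\operatorname{sgn}(B)-I$ and $|Z''|_\infty\le1$. Let $\mathcal A$ be the span of the identity matrices of the base blocks, the matrices

$$u_wu_w^{\mathsf T},\quad u_wf_w^{\mathsf T},\quad f_wu_w^{\mathsf T},\quad f_wf_w^{\mathsf T},$$

and their primed versions. The vectors are orthonormal and each is supported in one block, so $\mathcal A$ is closed under multiplication. Its members are supported on $F$ and the diagonal, and it contains $I$ and $B$.

It also contains $\operatorname{sgn}(B)$. Between blocks, this holds because the nonzero entries of each $u_wf_w^{\mathsf T}$ have a common modulus. On a leaf block $\mathcal X_v$, the sign matrix is $2b\,u_vu_v^{\mathsf T}$. On any other $\mathcal X_v$, it is

$$2b\,u_vu_v^{\mathsf T}-2I+4\sum_{w\text{ child of }v}f_wf_w^{\mathsf T}.$$

The $y$-variables are treated identically, and on the singleton blocks the sign is 1.

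Consequently $(I+B)Z'(I+B)$ lies in $\mathcal V_F$, and so it equals $H_F^{-1}(Z')$. The first part of $Z$ thus contributes $Z'\otimes\Pi$ to $\Sigma H^{-1}(Z)\Sigma$, which vanishes wherever $\omega_{ij}=0$. By (9), the second part contributes at most $2C(\beta+\sigma)\le1/2$ at those positions. □

### Proof of Theorem 1

Take $\Lambda_1\ge1\ge\Lambda_2$. Since $\kappa\ge2$, in both cases $\lambda\le\mu$ and $\Lambda_1\zeta\le\mu\le\Lambda_2/p$. In particular $n>p$, so a global minimizer exists almost surely.

Put $F_k=T$ in case (i) and $F_k=T_k$ in case (ii). Write $H$ and $P$ for the corresponding operators in category $k$. By (8), with probability tending to 1,

$$|W|_\infty+|H^{-1}(PW)|_\infty\le C\zeta$$

in every category. We work on this event, which does not depend on $\lambda$.

Let $\mathcal B$ be the closed Frobenius ball of radius $\min(\tau_1,\tau_3)/2$ around the $K$-tuple $\Omega_0$. On $\mathcal B$, the $l_k$ are uniformly strongly convex, all true links keep their signs, and $|\omega_{ij}|_1\ge\tau_3/2$ on $T$. By Lemma 1, any global minimizer has $\|\widehat\Sigma-\Sigma_0\|_F\le Cp\mu\le C\Lambda_2$. It therefore lies in $\mathcal B$ if $\Lambda_2$ is small.

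Let $\widetilde\Omega=\Omega_0+\Delta$ minimize $Q_\lambda$ over the points of $\mathcal B$ with $\Omega^{(k)}\in\mathcal V_{F_k}$ for all $k$. Only $O(p)$ entries vary, and the penalty is $C\lambda$-Lipschitz in each. Comparison with $\Omega_0$ gives $c\|\Delta\|_F^2\le C(\zeta+\lambda)\sqrt p\,\|\Delta\|_F$, so

$$\|\Delta\|_F\le C(\zeta+\lambda)\sqrt p=o(1). \tag{10}$$

Thus $\widetilde\Omega$ is interior to $\mathcal B$. Its likelihood gradient satisfies $P\widetilde G=-\lambda\widetilde\Psi$, where $\widetilde\Psi$ has the bounded entries $\widetilde\psi_{ij}z_{ij}$ on $F_k$ and zeros elsewhere. By (6),

$$\Delta=-H^{-1}(PW)-\lambda H^{-1}(\widetilde\Psi)+H^{-1}(PN(\Delta)).$$

By (7) and (10), $\|N(\Delta)\|_F\le Cp(\zeta+\lambda)^2\le C\Lambda_2(\zeta+\lambda)$. Also $\|H^{-1}(PW)\|\le C\zeta$, because the degree is bounded. Substituting into (6) gives

$$\big|\widetilde G+\lambda\Sigma_0H^{-1}(\widetilde\Psi)\Sigma_0\big|_\infty\le C(\zeta+\Lambda_2\lambda). \tag{11}$$

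Since $\|\widetilde\Psi\|_F\le C\sqrt p$ and $\lambda\sqrt p\le\Lambda_2^{1/\kappa}\mu$, we obtain

$$|\widetilde G|_\infty\le\eta\mu,\qquad \eta=C(\Lambda_1^{-1}+\Lambda_2^{1/\kappa}). \tag{12}$$

In case (i), $\widetilde\Omega$ is stationary by construction. In case (ii), we have $\|\widetilde\Psi-\Psi\|_F\le C\|\Delta\|_F=o(1)$. Then (11) and (C) give, on $T\setminus T_k$,

$$|\widetilde G^{(k)}_{ij}|\le\lambda\{(1-\alpha)\psi_{ij}+C(\Lambda_1^{-1}+\Lambda_2)+o(1)\}\le\lambda\widetilde\psi_{ij}$$

for suitable $\Lambda_1,\Lambda_2$, because $\psi_{ij}\ge c$. So $\widetilde\Omega$ is stationary in this case too.

Now let $\Omega=\widetilde\Omega+U$ be any point of $\mathcal B$. On $T$, Taylor's formula for $t^a$ and the convexity of $|\cdot|_1$ give

$$|\omega_{ij}|_1^a-|\widetilde\omega_{ij}|_1^a\ge\widetilde\psi_{ij}\sum_kz^{(k)}_{ij}u^{(k)}_{ij}-C|u_{ij}|_1^2 .$$

By (3), the linear terms cancel those of the likelihood on $T$. Strong convexity and (12) then yield

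$$Q_\lambda(\Omega)-Q_\lambda(\widetilde\Omega)\ge(c-C\lambda)\|U\|_F^2+\sum_{i\ne j,\ (i,j)\notin T}\big(\lambda|u_{ij}|_1^a-\eta\mu|u_{ij}|_1\big).$$

For all $t\ge0$ we have $\mu t\le\lambda t^a+t^2$, as one sees by considering $t\le\mu$ and $t\ge\mu$. When $\eta\le1$, the right side above is therefore at least $(c-C\lambda-K\eta)\|U\|_F^2$. For small $\eta$ and large $p$, this is positive unless $U=0$. Hence $\widetilde\Omega$ is the unique global minimizer, and it has the asserted graphs. □

The lower bounds use one further lemma.

**Lemma 4** *In either example, suppose $|\langle D,W^{(1)}\rangle|\le C\zeta$. There is $\delta_0>0$ such that every stationary point with no link outside $T$ and with $\delta:=\max_k|\widehat\Omega^{(k)}-\Omega_0^{(k)}|_\infty\le\delta_0$ satisfies*

$$\lambda|D|_1\le C(\zeta+\delta+|D|_1\delta^2). \tag{13}$$

*The constants do not depend on $\sigma$.*

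*Proof.* For small $\delta_0$, all links of $\Omega_*$ keep their signs. On these links, $\widehat\psi_{ij}z^{(1)}_{ij}$ differs from $\Psi^{(1)}_{ij}$ by at most $c_0/2$. By (3) and Lemma 2,

$$-\langle D,G^{(1)}\rangle\ge c_0\lambda|D|_1/2 .$$

On the other hand, $\Delta=\widehat\Omega^{(1)}-\Omega_0^{(1)}$ lies in $\mathcal V_T$, and $T=T_1$. So (6) gives

$$\langle D,G^{(1)}\rangle=\langle D,W^{(1)}\rangle+\langle H(D),\Delta\rangle-\langle D,N(\Delta)\rangle .$$

The three terms have modulus at most $C\zeta$, $C\delta$ and $C|D|_1\delta^2$, respectively. □

### Proof of Theorem 2

**Part (i).** Fix a category, use the notation of Lemma 3, and write $\lambda$ for $\lambda_k$. Taking $\Lambda_0/\lambda_0$ large ensures that $n$ exceeds any prescribed multiple of $\log p$.

We first truncate the $n\times p$ data matrix $\mathbf X$. Group its columns into the quadruples of copies and the remaining single columns. Let $\mathcal K$ be the set of matrices in which each group has squared Frobenius norm at most $16n$. This set is closed, convex and invariant under right multiplication by $R_x$ and $R_y$. All variances are at most $3/2$, so $\Pr(\mathbf X\notin\mathcal K)\le pe^{-cn}$.

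Let $\bar{\mathbf X}$ be the Euclidean projection of $\mathbf X$ onto $\mathcal K$, and put

$$\bar W=P(\bar{\mathbf X}^{\mathsf T}\bar{\mathbf X}/n-\Sigma).$$

Columns of matrices in $\mathcal K$ have length at most $4\sqrt n$, and the graph has bounded degree. Hence $\mathbf X\mapsto\bar W$ is $Cn^{-1/2}$-Lipschitz in the Frobenius norm. Moreover, $\bar W=PW$ when $\mathbf X\in\mathcal K$. The Cauchy–Schwarz inequality therefore gives

$$|\mathbb E\bar W|_\infty\le C\Pr(\mathbf X\notin\mathcal K)^{1/2}\le C\zeta .$$

Next we truncate the likelihood equation. For a small constant $\delta$, let $\chi$ be the Frobenius projection of $\mathcal V$ onto the convex set $\{U\in\mathcal V:\|U\|\le\delta\}$. Consider

$$\Delta=H^{-1}\{-\bar W-\lambda Z+PN(\chi(\Delta))\},\qquad \Delta\in\mathcal V. \tag{14}$$

By (7), the right side is a contraction with constant at most $1/2$ when $\delta$ is small. So (14) has a unique solution, which is $C$-Lipschitz in $\bar W$. Each entry of $\Delta$ is then a $Cn^{-1/2}$-Lipschitz function of the standard Gaussian matrix $\mathbf X\Sigma^{-1/2}$. Gaussian concentration and a union bound give

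$$|\Delta-\mathbb E\Delta|_\infty\le C\zeta, \tag{15}$$

both in expectation and with probability tending to 1. Here and below, $C$ does not depend on $\delta$.

It remains to bound the mean. Let $R$ be $R_x$ or $R_y$. Replacing $\mathbf X$ by $\mathbf XR$ preserves its law and replaces $\bar W$ by $R\bar WR$. The maps $P$, $H$, $N$ and $\chi$ commute with this conjugation, and $Z$ is fixed by it. By uniqueness, $\Delta$ is replaced by $R\Delta R$. Hence $\mathbb E\bar W$ and $\mathbb E\,PN(\chi(\Delta))$ belong to $\mathcal V^0$.

Take expectations in (14). Since $\|\chi(\Delta)\|\le\min(\delta,\|\Delta\|)$, Lemma 3(i), (7) and (15) give

$$|\mathbb E\Delta+\lambda H^{-1}(Z)|_\infty\le C\zeta+C\delta\,\mathbb E|\Delta|_\infty\le C\zeta+C\delta|\mathbb E\Delta|_\infty .$$

Also $|H^{-1}(Z)|_\infty\le C$. For small $\delta$, we obtain $|\mathbb E\Delta|_\infty\le C(\zeta+\lambda)$. Consequently, with probability tending to 1, $\mathbf X\in\mathcal K$ and

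$$|\Delta+\lambda H^{-1}(Z)|_\infty\le C(\zeta+\delta\lambda).$$

On this event $\|\Delta\|\le C\lambda$. If $\lambda_0$ is small, then $\chi(\Delta)=\Delta$, and $\Omega+\Delta$ is positive definite with the same signs as $\Omega$. By (6) and (14), its likelihood gradient satisfies $PG=-\lambda Z$. Where $\omega_{ij}=0$, Lemma 3(ii) gives

$$|G_{ij}|\le\lambda/2+C(\zeta+\delta\lambda+\lambda^2)<\lambda,$$

once we choose $\delta$ small, then $\Lambda_0$ large and $\lambda_0$ small. These are the optimality conditions of the strictly convex problem (1). Its solution is therefore $\Omega+\Delta$, which has the correct graph.

**Part (ii).** With probability tending to 1, the following hold:

* $|W^{(k)}|_\infty\le C\zeta$ for every $k$;
* $|\langle D,W^{(1)}\rangle|\le C\zeta$;
* $|S^{(1)}_{ij}|\ge\zeta/2$ for some distinct variables $i,j$ that are isolated in $T$.

The first two statements follow from (8). For the third, condition on the observations of one isolated variable $i$. The entries $S^{(1)}_{ij}$, for at least $p/2-5$ other isolated variables $j$, are then independent $N(0,S^{(1)}_{ii}/n)$. Since $\zeta\to0$, we may also assume that all $S^{(k)}_{jj}$ lie in $[1/2,2]$, and that $|S^{(k)}_{ij}|\le2\sigma$ on the weak link.

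On this event, suppose that for some $\lambda>0$ a coordinatewise minimizer recovers the union graph. Its matrices and their inverses are then block diagonal along the components of $T$. Until (17), the constants do not depend on $\sigma$.

*Step 1: $\mu$ is small.* Let $(i,j)$ be the weak link, and take any $k$ with $\widehat\omega^{(k)}_{ij}\ne0$. At least one such $k$ exists. In a $2\times2$ block, $\widehat\Sigma^{(k)}_{ij}$ and $\widehat\omega^{(k)}_{ij}$ have opposite signs. So (3) gives

$$|\widehat\Sigma^{(k)}_{ij}|+\lambda\widehat\psi_{ij}=|S^{(k)}_{ij}|\le2\sigma .$$

Inverting the block gives $|\widehat\omega^{(k)}_{ij}|\le2\sigma/(1/4-4\sigma^2)\le11\sigma$. Hence $\lambda a(11K\sigma)^{a-1}\le2\sigma$, that is, $\mu\le C\sigma$. By the choice of $\sigma$, we may assume that $\mu$ is below any of the constants needed next.

*Step 2: $\mu$ exceeds the noise level.* Lemma 1 gives $|G^{(k)}|_\infty\le C\mu$. For two isolated variables, $G^{(1)}_{ij}=S^{(1)}_{ij}$. Therefore

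$$\zeta\le C\mu. \tag{16}$$

*Step 3: the error is at most $C\mu$.* By Step 2, $|\widehat\Sigma-\Sigma_0|_\infty\le C\mu$ in each category. We have

$$\Delta=\widehat\Omega-\Omega_0=-\Omega_0(\widehat\Sigma-\Sigma_0)\widehat\Omega,$$

and both outer factors have boundedly many nonzero entries per row. Thus $|\Delta|_\infty\le C\mu(\tau_2+|\Delta|_\infty)$. For small $\mu$, this gives $|\Delta|_\infty\le C\mu\le\delta_0$.

*Step 4: amplification.* Lemma 4 now gives

$$\lambda|D|_1\le C\mu+C|D|_1\mu^2=C\mu+C\mu^a\lambda|D|_1 .$$

For small $\mu$, the last term can be absorbed on the left. So $|D|_1\le C\mu/\lambda=C\mu^{-1/\kappa}$. By Lemma 2,

$$\mu\le Cp^{-\kappa(1/2-\varepsilon')},\qquad \lambda\le Cp^{-(\kappa+1)(1/2-\varepsilon')}. \tag{17}$$

Together, (16) and (17) imply $n\ge cp^{\kappa-2\kappa\varepsilon'}\log p$. Since $2\kappa\varepsilon'<\varepsilon$, this contradicts $n\le p^{\kappa-\varepsilon}$ for large $p$.

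**Part (iii).** Steps 1–4 did not use the upper bound on $n$. On the same event, suppose a coordinatewise minimizer recovers all graphs in Example 2, and let $(i,j)$ be the individual link. Step 3 and (17) give $|\widehat\omega^{(1)}_{ij}|\ge\sigma/2$ for large $p$, so $\widehat\psi_{ij}\le C$.

In the second category, $i$ and $j$ are isolated, so $G^{(2)}_{ij}=S^{(2)}_{ij}$. By (3), (17) and $n\le p^{\kappa+1-\varepsilon}$,

$$\sqrt n\,|S^{(2)}_{ij}|\le C\sqrt n\,\lambda\le Cp^{-\varepsilon/2+(\kappa+1)\varepsilon'}=Cp^{-\varepsilon/4}.$$

The resulting bound does not involve $\lambda$. Its probability tends to 0, because $\sqrt nS^{(2)}_{ij}$ converges in distribution to $N(0,1)$. □

### Proof of Theorem 3

By (8), the hypothesis of Lemma 4 holds with probability tending to 1. The operator norm error is at least the entrywise error $\delta$. If $\delta>\delta_0$, the claim holds because $\lambda\le1$.

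Otherwise (13) applies. Since $\zeta\le\lambda/\Lambda$ and $|D|_1\to\infty$, the term $\zeta$ can be absorbed on the left. Hence either $\delta\ge c\lambda|D|_1$ or $\delta^2\ge c\lambda$. The result follows from Lemma 2 and $\varepsilon'\le\varepsilon$. □

### Proof of Theorem 4

The matrix $\Sigma_0^{(k)}H_k^{-1}(\Psi^{(k)})\Sigma_0^{(k)}$ is block diagonal along the components of $T_k$. This proves (i).

For (ii), choose $k$ and $(i,j)\in T\setminus T_k$ such that $i$ and $j$ are at finite distance $m\ge2$ in $T_k$. Let $s>0$ be small and $t\in(0,1]$. Give $\Omega_0^{(k)}$ diagonal entries $t$, and give the other matrices diagonal entries 1. Set the entry $(i,j)$ to $-1/2$ in the categories that contain this link, and set every other link to $-ts$. For small $s$, all the matrices are positive definite.

The weight $\psi_{ij}$ does not depend on $s$ or $t$. Moreover, $\Psi^{(k)}=-(ts)^{a-1}U$, where $U$ is fixed, positive on $T_k$ and zero elsewhere. We now work in category $k$.

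The map $Y\mapsto\Sigma_0H_k^{-1}(Y)\Sigma_0$ does not depend on $t$, so we evaluate it at $t=1$. As $s\to0$, we have $H_k^{-1}(U)=U+O(s)$ within $\mathcal V_{T_k}$. An entry of $\Sigma_0$ between vertices at distance $\ell$ is $s^\ell(\pi+O(s))$, where $\pi$ counts the shortest paths between them. It follows that

$$[\Sigma_0H_k^{-1}(U)\Sigma_0]_{ij}=s^{m-1}(c+O(s)),\qquad c>0,$$

since the leading terms come from the links on shortest paths from $i$ to $j$, and all are positive. Fix a small $s$, and then take $t$ so small that

$$y:=[\Sigma_0H_k^{-1}(\Psi^{(k)})\Sigma_0]_{ij}<-2\psi_{ij}.$$

Write $P=P_{T_k}$. By the inverse function theorem, there is a smooth function $\phi$ on a ball around $P\Sigma_0$ such that $(\Omega^{-1})_{ij}=\phi(P\Omega^{-1})$ for all $\Omega\in\mathcal V_{T_k}$ near $\Omega_0$. Its derivative at $P\Sigma_0$ is $Y\mapsto[\Sigma_0H_k^{-1}(Y)\Sigma_0]_{ij}$.

Put $\xi=S_{ij}-\phi(PS)$. By the delta method, $\sqrt n\,\xi$ has a centered normal limit. The limit is nondegenerate, because the linear part of $\xi$ has coefficient 1 on $W_{ij}$.

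Suppose a stationary point within distance $r$ of the truth recovers all graphs. For small $r$, (3) gives $P\widehat\Sigma=PS+\lambda\widehat\Psi$, with $\widehat\Psi=\Psi^{(k)}+O(r)$. Apply the mean value theorem between $PS$ and $P\widehat\Sigma$. Uniformly over all such points and all $\lambda$,

$$G_{ij}=\xi-\lambda\{y+O(r)+o_P(1)\}.$$

Stationarity also requires $G_{ij}\le\lambda\{\psi_{ij}+O(r)\}$. For small $r$, outside an event of vanishing probability, this forces $\xi\le-\lambda\psi_{ij}/2$. Both claims follow from the normal limit of $\sqrt n\,\xi$. □
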